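# Smoothness of Spaces with 1-Greedy Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basis is 1-greedy when the greedy algorithm always returns a best $m$-term approximation. It was recently shown that $L_p$, $1<p<\infty$, can be renormed so that the Haar basis is 1-greedy. We determine how much uniform smoothness such a norm can have. For $p>2$, no equivalent norm on $L_p$ whose second derivative is uniformly continuous on the unit sphere admits a 1-greedy basis. On the other hand, every greedy basis of $L_p$, $1<p<\infty$, is 1-greedy for an equivalent norm whose moduli of convexity and smoothness have the same power types as the usual ones. Both facts follow from general results. These include a characterization of the greedy bases that are 1-greedy for some equivalent norm with modulus of smoothness of power type 2.

## 1 Introduction

Let $X$ be a real infinite-dimensional Banach space with a semi-normalized Schauder basis $(e_n)$, and write $x_i=e_i^*(x)$. A greedy approximation $\mathcal G_m(x)$ keeps $m$ terms of $\sum x_ie_i$ whose coefficients are largest in modulus. The basis is *$C$-greedy* if $\|x-\mathcal G_m(x)\|\le C\|x-y\|$ for all $x$ and $m$ and all linear combinations $y$ of $m$ basis vectors. It is *greedy* if this holds for some $C$. By a theorem of Konyagin and Temlyakov [13], this means that it is unconditional and democratic. The normalized Haar basis of $L_p=L_p(0,1)$, $1<p<\infty$, is greedy [16].

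Albiac and Wojtaszczyk [3] described the case $C=1$ by a symmetry condition, which we state in an equivalent form.

**Definition.** The basis $(e_n)$ has *Property A* if
$$\|x+te_i\|=\|x\pm te_j\| \tag{1}$$
whenever $x$ is finitely supported, $i,j\notin\operatorname{supp}x$ and $|t|\ge\max_l|x_l|$.

**Theorem 1.1** ([3, Theorem 3.1]). *A basis is 1-greedy if and only if it has Property A and is unconditional with suppression constant 1.*

The same paper began the study of renormings that improve the greedy constant. Dilworth, Odell, Schlumprecht and Zsák [9] showed that the constant 1 cannot be reached for the Haar basis of $H_1$ or in Tsirelson's space. For the Haar basis of $L_p$, the constant $1+\varepsilon$ was obtained in [8]. Albiac, Ansorena, Berasategui and Berná [1] then reached the constant 1. Their theorem applies to every greedy basis whose fundamental function has the upper and lower regularity properties. It does not say how much of the geometry of the original norm can be kept.

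There is reason to expect some loss. Propositions 3.4–3.6 of [3] show that if the natural basis of an $\ell_p$-sum such as $X\oplus_p\mathbb R$ is 1-greedy, then $X=\ell_p$. In this paper we show that smoothness alone produces a similar rigidity, and we find the order of smoothness at which it begins.

**Definition.** Let $k\ge2$ be an integer. A norm has a *uniform expansion of degree $k$* if there is a nondecreasing function $\omega:[0,1]\to[0,\infty)$, with $\omega(t)=o(t^k)$ as $t\to0$, such that the following holds. For each unit vector $x$ there is a continuous polynomial $P_x$ of degree at most $k$, with $P_x(0)=0$, satisfying
$$\big|\,\|x+y\|-1-P_x(y)\big|\le\omega(\|y\|),\qquad \|y\|\le1. \tag{2}$$
For real $s>1$, the norm is *smooth of order $s$* if (2) holds with polynomials of degree less than $s$ and $\omega(t)=Ct^s$.

By Taylor's formula, a norm whose $k$-th Fréchet derivative is uniformly continuous on the unit sphere has a uniform expansion of degree $k$. For $s\le2$, smoothness of order $s$ means that the norm is *$s$-uniformly smooth*, i.e. its modulus of smoothness is $O(t^s)$. A norm is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$. The usual norm of $L_p$ is smooth of order $p$ (see [4]).

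**Theorem 1.2.** *Let $1<p<\infty$, $p\ne2$.*

*(i) If $p>2$ and an equivalent norm on $L_p$ has a uniform expansion of degree 2, then no basis of $L_p$ has Property A for that norm.*

*(ii) Every greedy basis of $L_p$ is 1-greedy, together with its dual basis, for some equivalent norm that is $\min(p,2)$-uniformly smooth and $\max(p,2)$-uniformly convex.*

*Hence the highest order of smoothness of an equivalent norm on $L_p$ that admits a 1-greedy basis is exactly $\min(p,2)$.*

Section 2 collects some facts on lattices and polynomials.

In Section 3 we prove the general form of (i). If a basis has Property A and the norm has a uniform expansion of degree $k$, then either the basis is equivalent to that of $\ell_m$ for an even $m\le k$, or $X$ contains no $\ell_q$ with $q\le k$.

In Section 4 we show that 1-greedy bases of 2-uniformly smooth spaces satisfy a quadratic form of bidemocracy, which we call Property $D_2$.

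Section 5 contains the renorming behind (ii). It shows that type 2 and Property $D_2$ are also sufficient for a greedy basis to be 1-greedy in an equivalent 2-uniformly smooth norm. It also shows that smoothness of order $s<2$ can always be kept.

In Section 6 we deduce Theorem 1.2 and give two examples. One of them shows that (i) is false if Property A is replaced by $(1+\varepsilon)$-greediness.

We identify vectors with their coefficient sequences and write $c_{00}$ for the finitely supported ones. Products and powers are taken coordinatewise. We put $\mathbf 1_A=\sum_{i\in A}e_i$ and $\varphi(n)=\sup_{|A|\le n}\|\mathbf 1_A\|$. The exponent conjugate to $r$ is $r'$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Preliminary Results

A norm is $s$-uniformly smooth if and only if its dual norm is $s'$-uniformly convex. An $s$-uniformly smooth space has type $s$, and a $q$-uniformly convex space has cotype $q$. Spaces of either kind are reflexive and have nontrivial type and finite cotype. In a space of nontrivial type, the dual of a greedy basis is greedy [7].

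A *lattice norm* is a norm for which the basis is 1-unconditional. It is *$r$-convex* with constant $M$ if
$$\Big\|\Big(\sum_j|x^j|^r\Big)^{1/r}\Big\|\le M\Big(\sum_j\|x^j\|^r\Big)^{1/r}$$
for all finite families $(x^j)$. It is *$r$-concave* with constant $M$ if the reverse inequality holds with $1/M$ in place of $M$. The same inequalities for disjointly supported families are the *upper* and *lower $r$-estimates*. When constants are ignored, these notions apply to any unconditional basis. We use the following facts from [14, §§1.d, 1.f].

* **(L1)** Type $r$ implies an upper $r$-estimate, which implies $r_1$-convexity for $r_1<r$. Cotype $q$ implies a lower $q$-estimate, which implies $Q$-concavity for $Q>q$. Type 2 implies 2-convexity and $q$-concavity for some finite $q$.
* **(L2)** An $r$-convex and $Q$-concave lattice norm is equivalent to a lattice norm with both constants equal to one. If the $r$-convexity constant is one, then $u\mapsto\||u|^{1/r}\|^r$ is a norm, called the *$r$-concavification*.
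* **(L3)** The dual of a $q$-concave lattice is $q'$-convex with the same constant. The dual of a lattice with a lower $q$-estimate has an upper $q'$-estimate.
* **(L4)** (Figiel) If $1<r\le Q<\infty$, a lattice norm that is $r$-convex and $Q$-concave with constants one is $\min(r,2)$-uniformly smooth and $\max(Q,2)$-uniformly convex.

The next statement is essentially due to Figiel and Johnson (see [10] and [14, §1.f]). We include a proof because we need it for the given norm, without further renorming.

**Proposition 2.1.** *Let $1<r\le2<q<\infty$. A lattice norm that is $r$-convex and has a lower $q$-estimate, both with constant one, is $q$-uniformly convex.*

PROOF: Let $x,y\in c_{00}$ with $\|x\|=1$, and put
$$\eta=\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)-1\ge0 .$$
It suffices to show that $\|y\|^q\le C\eta$.

The Hahn–Banach theorem in the $r$-concavification gives $v\ge0$ with $\sum v_i|x_i|^r=1$ and $\sum v_i|z_i|^r\le\|z\|^r$ for all $z$. Put $\mu(D)=\sum_{i\in D}v_i|x_i|^r$. For every set $D$,
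$$\|x\mathbf 1_{D^c}\|^q\ge(1-\mu(D))^{q/r}\ge1-\tfrac qr\mu(D),\qquad\text{hence}\qquad \|x\mathbf 1_D\|^q\le\tfrac qr\mu(D). \tag{3}$$
Since $\frac12(|1+\theta|^r+|1-\theta|^r)-1\ge c\min(\theta^2,1)$ for real $\theta$, we also have
$$\eta\ge\tfrac12\big(\|x+y\|^r+\|x-y\|^r\big)-1\ge c\sum_{x_i\ne0}\mu(\{i\})\min(y_i^2/x_i^2,1). \tag{4}$$

Let $D=\{i:|y_i|>2|x_i|\}$, and for $k\ge0$ let $D_k=\{i:2^{-k}|x_i|<|y_i|\le2^{1-k}|x_i|\}$. By (4), $\mu(D)\le C\eta$ and $\mu(D_k)\le C4^k\eta$. As $q>2$, (3) gives
$$\|y\mathbf 1_{D^c}\|\le\sum_k2^{1-k}\|x\mathbf 1_{D_k}\|\le C\eta^{1/q}\sum_k2^{-k(1-2/q)}\le C\eta^{1/q}.$$
On $D$ we have $|x_i\pm y_i|\ge|y_i|/2$. The lower estimate, convexity and (3) yield
$$1+\eta\ge\|x\mathbf 1_{D^c}\|^q+2^{-q}\|y\mathbf 1_D\|^q\ge1-C\eta+2^{-q}\|y\mathbf 1_D\|^q .$$
So $\|y\mathbf 1_D\|^q\le C\eta$ as well. $\square$

If $(e_n)$ has Property A, then $\|\sum_{i\in A}\pm e_i\|$ depends only on $|A|$. By convexity it is nondecreasing in $|A|$, so it equals $\varphi(|A|)$. In this situation we scale the basis so that $\varphi(1)=1$. The following lemma is a standard averaging argument.

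**Lemma 2.2.** *Let $(e_n)$ have Property A, and suppose that $\liminf\varphi(n)^l/n=0$. Then $R(e_j)\to R(0)$ for every continuous polynomial $R$ of degree at most $l$.*

PROOF: We may assume that $R(y)=T(y,\dots,y)$, where $T$ is a bounded $d$-linear form and $1\le d\le l$. Let $|A|=n$, choose signs $s_j$ with $s_jR(e_j)=|R(e_j)|$, and let $\epsilon^h_j$ be independent random signs. With all sums taken over $j\in A$,
$$\sum|R(e_j)|=\mathbb E\,T\Big(\sum\epsilon^1_je_j,\dots,\sum\epsilon^{d-1}_je_j,\sum s_j\epsilon_j^1\cdots\epsilon_j^{d-1}e_j\Big)\le\|T\|\varphi(n)^l .$$
Hence, for each $c>0$, only finitely many $j$ satisfy $|R(e_j)|\ge c$. $\square$

## 3 Property A and Higher Smoothness

Suppose that (2) holds. Then $|P_x|\le1+\omega(1)$ on the unit ball. So the $l$-homogeneous parts $P_{x,l}$ of $P_x$, and their symmetric multilinear forms, are bounded uniformly in $x$. By discarding terms we see that an expansion of degree $k$ gives expansions of all degrees $2\le m\le k$, and implies 2-uniform smoothness. Likewise, smoothness of order $s>2$ gives a uniform expansion of degree 2.

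Call a sequence $(x^n)$ of unit vectors in $c_{00}$ *flat* if $\|x^n\|_\infty\to0$ and $\min\operatorname{supp}x^n\to\infty$. Given a flat sequence and a free ultrafilter $\mathcal U$, put
$$\nu(y)=\lim_{\mathcal U}\|x^n+y\|,\qquad P(y)=\lim_{\mathcal U}P_{x^n}(y).$$
Then $P$ is a continuous polynomial with homogeneous parts $P_1,\dots,P_k$, and
$$|\nu(y)-1-P(y)|\le\omega(\|y\|),\qquad\|y\|\le1. \tag{5}$$
For large $n$, the largest coefficient of $x^n+y$ belongs to $y$, however small the fixed vector $y\neq0$ may be. This lets Property A act on $P$, and it determines $P$ up to a scalar.

**Lemma 3.1.** *Suppose that $(e_n)$ has Property A, that the norm has a uniform expansion of degree $k$, and that $\liminf\varphi(n)^{k-1}/n=0$. Then for every flat sequence there is a number $a$ such that*
$$P(y)=a\sum_iy_i^k,\qquad y\in c_{00}.$$
*If $k$ is odd, or if $\liminf\varphi(n)^k/n=0$, then $a=0$.*

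PROOF: Let $y\in c_{00}$, $i,j\notin\operatorname{supp}y$ and $t>\|y\|_\infty$. For each $s>0$, apply (1) to $x^n+sy$ with $n$ large. This gives
$$\nu\big(s(y+te_i)\big)=\nu\big(s(y\pm te_j)\big).$$
Letting $s\to0$ and comparing powers of $s$ in (5), we get
$$P_l(y+te_i)=P_l(y\pm te_j),\qquad1\le l\le k. \tag{6}$$
Both sides are polynomials in $t$, so (6) holds for all real $t$. Taking $y=0$ shows that $a=P_k(e_j)$ does not depend on $j$, and that $a=0$ if $k$ is odd.

The polynomial $z\mapsto P(y+tz)-P_k(tz)$ has degree less than $k$. By Lemma 2.2, $P(y+te_j)-at^k\to P(y)$ as $j\to\infty$. Together with (6) this gives
$$P(y+te_i)=P(y)+at^k,$$
and the formula follows by induction on the size of the support. If $\liminf\varphi(n)^k/n=0$, then Lemma 2.2 applies to $P_k$ and gives $a=0$. $\square$

**Theorem 3.2.** *Suppose that $(e_n)$ has Property A and that the norm of $X$ has a uniform expansion of degree $k\ge2$.*

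*(i) If $\liminf\varphi(n)^k/n>0$, then $(e_n)$ is equivalent to the unit vector basis of $\ell_m$ for some even integer $m\le k$.*

*(ii) Otherwise $X$ contains no isomorphic copy of $\ell_q$ for any $1\le q\le k$.*

PROOF: (i) Let $m$ be the least positive integer with $\liminf\varphi(n)^m/n>0$. Since $X$ has type 2, we have $\varphi(n)\le C\sqrt n$, so $m\ge2$. We may assume that $k=m$.

Let $x\in c_{00}$ be a unit vector and let $a(x)$ be a cluster point of $(P_{x,m}(e_j))_j$. The numbers $a(x)$ are uniformly bounded. Suppose that $i\notin\operatorname{supp}x$ and $\|x\|_\infty\le|t|\le1$. By (1) we may replace $e_i$ by $e_j$ in $\|x+te_i\|$ and let $j\to\infty$ along a suitable subsequence. Lemma 2.2 removes the terms of degree less than $m$ from (2), and we obtain
$$\big|\,\|x+te_i\|-1-a(x)t^m\big|\le\omega(|t|). \tag{7}$$
In particular $\|x+te_i\|^m\le1+C|t|^m$. For $|t|>1$ this follows from the triangle inequality. By homogeneity,
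$$\|x+te_i\|^m\le\|x\|^m+C|t|^m$$
for all $x\in c_{00}$, $i\notin\operatorname{supp}x$ and $|t|\ge\|x\|_\infty$. Removing the largest coefficient repeatedly, as in the proof of [3, Proposition 3.4], we get
$$\|y\|^m\le C\sum|y_i|^m,\qquad y\in c_{00}.$$

We turn to the reverse inequality. There is $c>0$ such that $\varphi(n+1)^m-\varphi(n)^m\ge c$ for infinitely many $n$. For these $n$ put $t_n=1/\varphi(n)$ and $x^n=t_n\mathbf 1_{\{n+1,\dots,2n\}}$. These vectors form a flat sequence, and
$$\|x^n+t_ne_1\|^m=\frac{\varphi(n+1)^m}{\varphi(n)^m}\ge1+ct_n^m .$$
Taking $t=t_n$ in (7) gives $\liminf a(x^n)\ge c/m$. Now fix $0<t\le1$ in (7) and pass to the limit along $\mathcal U$:
$$\Big|\nu(te_1)-1-t^m\lim_{\mathcal U}a(x^n)\Big|\le\omega(t).$$
Comparing this with (5), we see that the number $a$ of Lemma 3.1 is $\lim_{\mathcal U}a(x^n)>0$. So $m$ is even, and
$$a\sum y_i^m=P_m(y)\le C\|y\|^m,\qquad y\in c_{00}.$$

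(ii) Suppose that $X$ contains $\ell_q$ with $q\le k$. Then $q>1$ by reflexivity. The Bessaga–Pełczyński selection principle gives a block basis equivalent to the unit vector basis of $\ell_q$. Taking $\ell_q$-normalized sums over longer and longer blocks, we obtain such a block basis $(z^n)$ with $\|z^n\|_\infty\to0$. Let $M=\sup\|z^n\|$ and
$$b_L=\lim_{h\to\infty}\ \inf\Big\{\Big\|\sum_{n\in F}z^n\Big\|:\ |F|=L,\ \min F\ge h\Big\}.$$
Then $cL^{1/q}\le b_L\le CL^{1/q}$.

Fix $L$ with $b_L\ge M$. Choose sets $F_h$ of size $L$ with $\min F_h\to\infty$ such that the vectors $u^h=\sum_{n\in F_h}z^n$ satisfy $\|u^h\|\to b_L$. The sequence $(u^h/\|u^h\|)$ is flat, and its polynomial $P$ vanishes by Lemma 3.1. So for every fixed $n$, (5) gives
$$\lim_{h,\,\mathcal U}\|u^h+z^n\|=b_L\,\nu(z^n/b_L)\le b_L\big(1+\omega(M/b_L)\big).$$
For large $h$ the set $F_h\cup\{n\}$ has $L+1$ elements and minimum $n$. Since $n$ is arbitrary,
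$$b_{L+1}\le b_L\big(1+\omega(M/b_L)\big).$$
As $b_L\to\infty$ and $\omega(t)=o(t^k)$, it follows that $\limsup(b_{L+1}^k-b_L^k)\le0$. Hence $b_L^k=o(L)$, which contradicts $b_L\ge cL^{1/q}\ge cL^{1/k}$. $\square$

**Corollary 3.3.** *Let $(e_n)$ be a basis of $X$ with Property A.*

*(i) If the norm has a uniform expansion of degree 2 and $X$ contains $\ell_2$, then $(e_n)$ is equivalent to the unit vector basis of $\ell_2$.*

*(ii) If the norm has uniform expansions of all degrees, then $(e_n)$ is equivalent to the unit vector basis of $\ell_m$ for some even $m$.*

PROOF: Part (i) is the case $k=2$ of Theorem 3.2. In (ii), $X$ has cotype $k$ for some integer $k$. So $\varphi(n)^k\ge cn$, and Theorem 3.2(i) applies. $\square$

We did not assume unconditionality, which Property A does not imply [2].

Part (ii) should be compared with two isomorphic results. Deville [6] proved that a $C^\infty$-smooth space contains $c_0$ or some $\ell_m$ with $m$ even. Gonzalo and Jaramillo [11], using estimates for sequences derived from smoothness, proved that a $C^\infty$-smooth space with a symmetric basis either contains $c_0$ or is isomorphic to such an $\ell_m$. In Corollary 3.3 the two hypotheses must concern the *same* norm. Indeed, $L_4$ satisfies the smoothness hypothesis in its usual norm, and by [1] it has a basis with Property A in an equivalent one.

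## 4 Property $D_2$

**Definition.** Let $r\ge1$. A greedy basis has *Property $D_r$* if there is $C$ such that, for all $x\in X$ and all nonempty finite sets $A$,
$$\Big(\frac1{|A|}\sum_{i\in A}|x_i|^r\Big)^{1/r}\le C\,\frac{\|x\|}{\varphi(|A|)} .$$

This property does not depend on the choice of an equivalent norm. For $r=1$ it is the bidemocracy of [7].

**Lemma 4.1.** *Let $(e_n)$ be greedy, and suppose that $\varphi(n)\le C(n/m)^\beta\varphi(m)$ for all $m\le n$, where $0\le\beta<1/r$. Then $(e_n)$ has Property $D_r$.*

PROOF: By unconditionality and democracy, the $m$-th largest of the numbers $|x_i|$ is at most $C\|x\|/\varphi(m)$. For $m\le n$ this is at most $C(n/m)^\beta\|x\|/\varphi(n)$. Now use $\sum_{m\le n}(n/m)^{\beta r}\le Cn$. $\square$

Type 2 gives only $\beta=1/2$, which is not enough for Property $D_2$. A 2-uniformly smooth norm with Property A gives more.

**Theorem 4.2.** *A 1-greedy basis of a 2-uniformly smooth space has Property $D_2$.*

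PROOF: The convex function $F=\|\cdot\|^2$ is of class $C^1$, and 2-uniform smoothness gives
$$F(x+y)+F(x-y)-2F(x)\le C\|y\|^2,\qquad x,y\in X. \tag{8}$$
The space has finite cotype. Applying the cotype inequality to disjoint indicator vectors, we find an integer $d$ with $\varphi(dn)\ge2\varphi(n)$ for all $n$.

Let $|A|=n$ and $M=dn$. Take sets $\emptyset=B_0\subset B_1\subset\dots\subset B_M$, disjoint from $A$, with $|B_m|=m$. Let $\xi$ be uniformly distributed on the cube $[-1,1]^A$, and define
$$G(y)=\frac1M\sum_{m=0}^{M-1}\mathbb E\,F(\xi+\mathbf 1_{B_m}+y),\qquad y\in\mathbb R^A.$$
Averaging over a cube gains one derivative, so $G$ is of class $C^2$. By (8), its Hessian $H$ at $0$ satisfies $H(y,y)\le C\|y\|^2$.

Fix $j\in A$ and put $z_m=\xi\mathbf 1_{A\setminus\{j\}}+\mathbf 1_{B_m}$. Integrating in the $j$-th coordinate and then using convexity, we get
$$\begin{aligned}
H(e_j,e_j)&=\frac1{2M}\sum_{m=0}^{M-1}\mathbb E\big[\partial_jF(z_m+e_j)-\partial_jF(z_m-e_j)\big]\\
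&\ge\frac1{2M}\sum_{m=0}^{M-1}\mathbb E\big[F(z_m+e_j)+F(z_m-e_j)-2F(z_m)\big].
\end{aligned}$$
Property A gives $F(z_m\pm e_j)=F(z_{m+1})$, so the last sum telescopes. Moreover, $\|z_0\|\le\varphi(n)$ by convexity, and $\|z_M\|\ge\varphi(M)$ because the suppression constant is 1. Hence
$$H(e_j,e_j)\ge\frac{\varphi(M)^2-\varphi(n)^2}{M}\ge\frac{3\varphi(n)^2}{dn}.$$

Finally, let $x\in X$ and $y=\sum_{j\in A}\epsilon_jx_je_j$ with independent random signs $\epsilon_j$. Then $\|y\|\le2\|x\|$, and
$$\frac{3\varphi(n)^2}{dn}\sum_{j\in A}x_j^2\le\sum_{j\in A}H(e_j,e_j)x_j^2=\mathbb E\,H(y,y)\le4C\|x\|^2.\qquad\square$$

## 5 Renorming

**Theorem 5.1.** *Let $1<r<q<Q<\infty$. Let $(e_n)$ be a greedy basis that is $r$-convex, satisfies a lower $q$-estimate and has Property $D_r$. Then $X$ has an equivalent lattice norm $N$ such that:*

*(i) $N$ is $r$-convex, is $Q$-concave and satisfies a lower $q$-estimate, all with constant one;*

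*(ii) $(e_n)$ is 1-greedy for $N$, and $(e_n^*)$ is 1-greedy for the dual norm $N^*$.*

The construction draws on several earlier ideas. Functionals made of a multiple of an indicator plus a small remainder appear in [8] and [1]. The device of enlarging the indicator by one largest coordinate is used in the proof of [1, Theorem 3.4]. Closing under disjoint sums is a technique of [10], and the weighted $\ell_r$ form of $N$ is a Calderón product in the spirit of Pisier's extrapolation [15]. We must show that the exact identity (1) survives these operations, both in $X$ and in $X^*$. Lemma 5.2 below does this.

We first set up the construction. By (L1) and (L2), we may assume that $\|\cdot\|$ is a lattice norm that is $r$-convex and $Q$-concave with constants one. Put
$$\gamma=1-\frac rQ\in(0,1),\qquad\sigma=\frac{\gamma}{1-r/q}>1,$$
and for $v,w\in c_{00}$ let
$$\|v\|_\circ=\sup_{\|x\|\le1}\sum|v_i||x_i|^r,\qquad[w]=\big\||w|^\gamma\big\|_\circ^{1/\gamma}.$$
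The norm $\|\cdot\|_\circ$ is dual to the $r$-concavification of $X$, which is $Q/r$-concave with constant one and has a lower $q/r$-estimate. By (L3), $\|\cdot\|_\circ$ is $1/\gamma$-convex with constant one and has an upper $(q/r)'$-estimate. Therefore $[\,\cdot\,]$ is a lattice norm with an upper $\sigma$-estimate, and
$$\|x\|^r=\sup\Big\{\sum w_i^\gamma|x_i|^r:\ w\ge0,\ [w]\le1\Big\}. \tag{9}$$

Let $\psi(n)=\sup_{|A|=n}[\mathbf 1_A]$, a nondecreasing sequence. If $|A|=n$, then $\|\mathbf 1_A\|_\circ\le Cn/\varphi(n)^r$ by Property $D_r$. Testing on $\mathbf 1_A/\varphi(n)$ gives $\|\mathbf 1_A\|_\circ\ge n/\varphi(n)^r$. So there is $\Delta\ge1$ such that
$$\psi(|A|)\le\Delta[\mathbf 1_A]\quad\text{for all nonempty finite }A. \tag{10}$$
If $\psi$ is bounded, then $\sum|x_i|^r\le C\|x\|^r$. By $r$-convexity the basis is then equivalent to that of $\ell_r$, and the $\ell_r$-norm satisfies Theorem 5.1. So we assume that $\psi(n)\to\infty$.

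The upper $\sigma$-estimate gives $\psi(n)\le C(n/m)^{1/\sigma}\psi(m)$ for $m\le n$. Put
$$\lambda_n=\max_{m\le n}\frac{(m/n)^{1/\sigma}}{\psi(m)} .$$
Then $1\le\lambda_n\psi(n)\le C$, the sequence $(\lambda_n)$ is nonincreasing and tends to $0$, and $(n^{1/\sigma}\lambda_n)$ is nondecreasing. Define $\delta\in(0,1/3)$ by $3\delta=2^{1-1/\sigma}-1$. By concavity of $t\mapsto(1+t)^{1-1/\sigma}$,
$$(n+1)\lambda_{n+1}-n\lambda_n\ge n\lambda_n\big((1+1/n)^{1-1/\sigma}-1\big)\ge3\delta\lambda_n. \tag{11}$$
In particular $n(\lambda_n-\lambda_{n+1})\le\lambda_n$.

An *atom of order $n\ge1$* is a vector $a=\lambda_n\mathbf 1_A+g\in c_{00}$, where
$$|A|\le n,\qquad g\mathbf 1_A=0,\qquad0\le g\le\delta\lambda_n,\qquad[g]\le\delta/\Delta .$$
We call $A$ its *head*. Every such atom satisfies
$$\big|\{l:g_l>\delta\lambda_{n+1}\}\big|\le n, \tag{12}$$
since otherwise (10) would give $[g]>\delta\lambda_{n+1}\psi(n+1)/\Delta\ge\delta/\Delta$.

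A *molecule* is a finite sum $\sum\alpha_ja_j$ of disjointly supported atoms, with $\alpha_j\ge0$ and $\sum\alpha_j^\sigma\le1$. Let $U$ be the convex hull of the molecules, and define
$$N(x)=\sup_{w\in U}\Big(\sum_iw_i^\gamma|x_i|^r\Big)^{1/r}.$$

Atoms, molecules and $U$ are stable under setting coordinates equal to zero. For a finite set $S$, the atoms supported in $S$ form a compact set, because those of each order do and $\lambda_n\to0$. A molecule supported in $S$ needs at most $|S|$ atoms, so these molecules also form a compact set. Its convex hull is the compact set $U_S$ of elements of $U$ supported in $S$. We write $\pi_{ij}$ for the map that exchanges the coordinates $i$ and $j$.

**Lemma 5.2.** *Let $S$ be finite, let $u\in(0,\infty)^S$ attain its maximum at $i$, and let $w$ maximize $\langle u,\cdot\rangle$ on $U_S$. Then:*

*(a) $\pi_{ij}w\in U$ for every $j\notin S$;*

*(b) $w_l\le w_i$ whenever $l\in S$ and $u_l<u_i$.*

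PROOF: The vector $w$ is a convex combination of maximizing molecules, and both conclusions pass to convex combinations. So we may assume that $w$ is a molecule, written with positive coefficients, and that $u_i=1$. Note that $w\ne0$.

Let $\alpha a$, with $a=\lambda_n\mathbf 1_A+g$, be any term of $w$. We claim that
$$w_i\ge2\delta\alpha\lambda_n. \tag{13}$$
This is clear if $i\in A$. Otherwise, delete the coordinate $i$ from all the other atoms of $w$, and replace $a$ by the atom of order $n+1$
$$a'=\lambda_{n+1}\mathbf 1_{A\cup\{i\}}+\min(g,\delta\lambda_{n+1})\mathbf 1_{S\setminus\{i\}}.$$
This gives a molecule $w'$ supported in $S$.

The coordinate $i$ changes by $\alpha\lambda_{n+1}-w_i$. The coordinates in $A$ lose at most $\alpha n(\lambda_n-\lambda_{n+1})$ in total. By (12), the remaining coordinates lose at most $\alpha\delta n(\lambda_n-\lambda_{n+1})\le\alpha\delta\lambda_n$ in total. Since $u\le1$, maximality and (11) give
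$$0\ge\langle u,w'-w\rangle\ge\alpha\big((n+1)\lambda_{n+1}-n\lambda_n\big)-\alpha\delta\lambda_n-w_i\ge2\delta\alpha\lambda_n-w_i,$$
which proves (13).

As (13) holds for every term, $w_i$ is strictly larger than every value that $w$ takes outside the heads. Thus $i$ lies in a head. Heads are restricted only by cardinality and disjointness. So exchanging $i$ with an index outside $S$, or with an index in any head, gives another molecule. This proves (a).

If $l\in S$ lies in no head, we already know that $w_l<w_i$. If $l$ lies in a head, comparing $w$ with $\pi_{il}w$ gives $(u_i-u_l)(w_i-w_l)\ge0$. This proves (b). $\square$

PROOF OF THEOREM 5.1: *Equivalence.* An atom of order $n$ satisfies $[a]\le\lambda_n\psi(n)+1\le C$. By the upper $\sigma$-estimate and convexity, $[\,\cdot\,]$ is bounded on $U$. Conversely, (10) gives $[e_i]\ge1/(\Delta\lambda_1)$. So every $g\ge0$ with $[g]\le\delta/\Delta$ is an atom of order 1 with empty head. By (9), $N$ is equivalent to $\|\cdot\|$.

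*Part (i).* As a supremum of weighted $\ell_r$-seminorms, $N$ is a lattice norm and is $r$-convex with constant one.

For $z\ge0$ in $c_{00}$ we have
$$N(z^{1/Q})^r=\sup_{w\in U}\sum w_i^\gamma z_i^{1-\gamma}.$$
The sum is jointly concave in $(w,z)$ and $U$ is convex, so the supremum is concave in $z$. Hence $z\mapsto N(z^{1/Q})^Q$ has convex superlevel sets. It is also positively homogeneous and vanishes only at $0$, so it is superadditive. This is $Q$-concavity with constant one.

Let $w^1,\dots,w^m\in U$ be disjointly supported, and let $\beta_l\ge0$ with $\sum\beta_l^\sigma\le1$. Writing each $w^l$ as a convex combination of molecules shows that $\sum\beta_lw^l\in U$. So for disjointly supported $x^1,\dots,x^m\in c_{00}$,
$$N\Big(\sum x^l\Big)^r\ge\sup_\beta\sum\beta_l^\gamma N(x^l)^r=\Big(\sum N(x^l)^q\Big)^{r/q},$$
because $\sigma/\gamma=(q/r)'$. This is the lower $q$-estimate with constant one.

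By (L4), $N$ is uniformly smooth. In particular $X$ is reflexive and $(e_n^*)$ is a basis of $X^*$.

*Part (ii).* Let $x\ge0$ have finite support $S$ and $N(x)=1$. Choose $w\in U_S$ with $\sum w_l^\gamma x_l^r=1$. Then $w>0$ on $S$. Otherwise, a step of size $t$ towards an element of $U_S$ that is positive on $S$ would increase this sum by at least $ct^\gamma-Ct$, which is positive for small $t$.

For $l\in S$ put
$$u_l=w_l^{\gamma-1}x_l^r,\qquad f_l=w_l^\gamma x_l^{r-1},$$
and let $f$ vanish off $S$. The first-order condition for a maximum says that $w$ maximizes $\langle u,\cdot\rangle$ on $U_S$. Moreover,
$$x_l=u_l^{1/r}w_l^{1/Q},\qquad f_l=u_l^{1/r'}w_l^{1/Q'}.$$
By Lemma 5.2(b), if $u_l<\max u$, then $x_l<\max x$ and $f_l<\max f$. So $u$ attains its maximum at every index where $x$ or $f$ does. By Lemma 5.2(a),
$$\pi_{ij}w\in U\quad\text{whenever }j\notin S\text{ and }x\text{ or }f\text{ attains its maximum at }i. \tag{14}$$

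Suppose that $x$ attains its maximum at $i$, and let $j\notin S$. Then (14) gives $N(\pi_{ij}x)\ge N(x)$. The same argument applied to $\pi_{ij}x$ gives equality. Since $N$ is a lattice norm, $(e_n)$ has Property A.

For the dual basis, Hölder's inequality gives
$$\sum f_l|y_l|\le\Big(\sum w_l^\gamma x_l^r\Big)^{1/r'}\Big(\sum w_l^\gamma|y_l|^r\Big)^{1/r}\le N(y),\qquad y\in X. \tag{15}$$
As $f(x)=1$ and $N$ is smooth, $f$ is the unique norming functional of $x$. Every finitely supported nonnegative functional of norm one attains its norm at a finitely supported nonnegative unit vector, so every such functional arises in this way.

Suppose that $f$ attains its maximum at $i$, and let $j\notin S=\operatorname{supp}f$. By (14), we may replace $w,x,f$ by their images under $\pi_{ij}$ in (15). Thus $N^*(\pi_{ij}f)\le N^*(f)$, and equality follows as before. So $(e_n^*)$ has Property A. Theorem 1.1 completes the proof. $\square$

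We can now describe what happens up to order 2.

**Theorem 5.3.** *Let $(e_n)$ be a greedy basis of $X$.*

*(i) If $2<q<\infty$ and $X$ has an equivalent $q$-uniformly convex norm, then it has one for which $(e_n)$ and $(e_n^*)$ are 1-greedy.*

*(ii) If $1<s<2$ and $X$ has an equivalent $s$-uniformly smooth norm, then it has one for which $(e_n)$ and $(e_n^*)$ are 1-greedy.*

*(iii) $X$ has an equivalent 2-uniformly smooth norm for which $(e_n)$ is 1-greedy if and only if $X$ has type 2 and $(e_n)$ has Property $D_2$.*

PROOF: (i) The space has cotype $q$ and some type $r_0\in(1,2]$. Fix $1<r<r_0$. By (L1), the basis is $r$-convex and has a lower $q$-estimate. The upper $r_0$-estimate gives $\varphi(n)\le C(n/m)^{1/r_0}\varphi(m)$ for $m\le n$, so Lemma 4.1 gives Property $D_r$. Apply Theorem 5.1 and Proposition 2.1.

(ii) The dual basis is a greedy basis of $X^*$. Apply (i) to it with $q=s'$, and take the dual norm.

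(iii) The conditions are necessary by Theorem 4.2 and because 2-uniform smoothness implies type 2. If they hold, then by (L1) we may apply Theorem 5.1 with $r=2$ and some $2<q<Q<\infty$. The resulting norm is 2-uniformly smooth by (L4). $\square$

## 6 Examples

### 6.1 The spaces $L_p$

We prove Theorem 1.2. For $p>2$, the space $L_p$ contains $\ell_2$ and is not isomorphic to it. So part (i) follows from Corollary 3.3(i).

For part (ii), first let $p>2$ and let $(e_n)$ be a greedy basis of $L_p$. Every semi-normalized unconditional basis of $L_p$ has a subsequence equivalent to the unit vector basis of $\ell_p$ [12]. By democracy, $\varphi(n)$ is comparable to $n^{1/p}$, and Lemma 4.1 gives Property $D_2$. Since $L_p$ has type 2 and cotype $p$, Theorem 5.1 applies with $r=2$ and $q=p$. The new norm is 2-uniformly smooth by (L4) and $p$-uniformly convex by Proposition 2.1. For $p<2$, apply this to the dual basis in $L_{p'}$ and take the dual norm.

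Thus the order $\min(p,2)$ is attained. For $p>2$, a higher order is excluded by (i). For $p<2$, it is excluded because $L_p$ has no type greater than $p$. $\square$

### 6.2 $(1+\varepsilon)$-Greedy does not limit the smoothness of $L_p$

Let $p>2$, let $(H_n)$ be the normalized Haar basis of $L_p$, and let
$$\|x\|_S=\Big\|\Big(\sum x_n^2H_n^2\Big)^{1/2}\Big\|_{L_p}$$
be the square function norm used in [3, §5]. Following the idea of [8, Theorem 4], put
$$N_\varepsilon(x)=\big(\varepsilon^p\|x\|_S^p+\|x\|_{\ell_p}^p\big)^{1/p}.$$
This is an equivalent lattice norm on $L_p$, because $\|x\|_{\ell_p}\le C\|x\|_S$. Gaussian variables embed $L_p(\ell_2)\oplus_p\ell_p$ isometrically into an $L_p$-space. So $N_\varepsilon$ is smooth of order $p$, and it has uniform expansions of all degrees if $p$ is even.

Let $A$ index $m$ largest coefficients of $x$, let $t=\min_{i\in A}|x_i|$, and let $|B|=m$. Since $|B\setminus A|=|A\setminus B|$,
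$$\|x\mathbf 1_{A^c}\|_S\le\|x\mathbf 1_{B^c}\|_S+Ct|B\setminus A|^{1/p}\le\|x\mathbf 1_{B^c}\|_S+C\|x\mathbf 1_{B^c}\|_{\ell_p}.$$
Also $\|x\mathbf 1_{A^c}\|_{\ell_p}\le\|x\mathbf 1_{B^c}\|_{\ell_p}$. Hence, for every $y$ supported in $B$,
$$N_\varepsilon(x\mathbf 1_{A^c})\le(1+C\varepsilon)N_\varepsilon(x\mathbf 1_{B^c})\le(1+C\varepsilon)N_\varepsilon(x-y).$$
So greedy constants arbitrarily close to 1 are compatible with the full smoothness of $L_p$. At the constant 1, the best order drops to 2.

### 6.3 Type 2 does not imply Property $D_2$

Let $T^{(2)}$ be the 2-convexification of Tsirelson's space (see [5]). It is 2-convex, has finite concavity and contains no copy of $\ell_2$. Its unit vector basis is greedy, with $\varphi(n)$ comparable to $\sqrt n$. By (L2) and (L4), $T^{(2)}$ has an equivalent 2-uniformly smooth norm.

Property $D_2$ would give $\sum x_i^2\le C\|x\|^2$, and hence $T^{(2)}=\ell_2$. By Theorem 5.3, for each $1<s<2$ the unit vector basis is 1-greedy for some equivalent $s$-uniformly smooth norm, but it is 1-greedy for no equivalent 2-uniformly smooth norm. So the restriction $s<2$ in Theorem 5.3(ii) cannot be removed.

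## References

[1] F. Albiac, J. L. Ansorena, M. Berasategui and P. M. Berná, *Isometric renormings for greedy bases in Banach spaces, with applications to the Haar system in $L_p[0,1]$, $1<p<\infty$*, arXiv:2603.21733.

[2] F. Albiac, J. L. Ansorena, P. M. Berná and M. Berasategui, *Conditional bases with Property (A)*, arXiv:2409.04883.

[3] F. Albiac and P. Wojtaszczyk, *Characterization of 1-greedy bases*, J. Approx. Theory **138** (2006), 65–86. Statement numbers refer to the preprint version.

[4] R. Bonic and J. Frampton, *Smooth functions on Banach manifolds*, J. Math. Mech. **15** (1966), 877–898.

[5] P. G. Casazza and T. J. Shura, *Tsirelson's Space*, Lecture Notes in Math. 1363, Springer, Berlin, 1989.

[6] R. Deville, *Geometrical implications of the existence of very smooth bump functions in Banach spaces*, Israel J. Math. **67** (1989), 1–22.

[7] S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. **19** (2003), 575–597.

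[8] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák, *Renorming spaces with greedy bases*, J. Approx. Theory **188** (2014), 39–56; arXiv:1403.3777.

[9] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, *Renormings and symmetry properties of 1-greedy bases*, J. Approx. Theory **163** (2011), 1049–1075.

[10] T. Figiel and W. B. Johnson, *A uniformly convex Banach space which contains no $\ell_p$*, Compositio Math. **29** (1974), 179–190.

[11] R. Gonzalo and J. A. Jaramillo, *Smoothness and estimates of sequences in Banach spaces*, Israel J. Math. **89** (1995), 321–341.

[12] M. I. Kadec and A. Pełczyński, *Bases, lacunary sequences and complemented subspaces in the spaces $L_p$*, Studia Math. **21** (1962), 161–176.

[13] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

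[15] G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math. **35** (1979), 264–281.

[16] V. N. Temlyakov, *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265.
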